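# Optimal Supremal Representations of Increasing Co-Radiant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Martínez-Legaz and Rubinov proved that every increasing co-radiant (ICR) function on an ordered cone is a supremum of elementary functions. We determine asymptotically how many elementary functions are needed to represent a finite positive ICR function, within a factor $e^\varepsilon$, on a compact set with a one-to-one Lipschitz parametrization by $n$ variables. When their nodes lie in that set, the least number multiplied by $\varepsilon^n$ converges to an explicit integral. No smoothness is assumed, and the order need not be induced by a convex cone. For orders induced by a closed convex pointed solid cone in $\mathbb R^n$, and compact subsets of its interior, the formula also holds with arbitrary nodes. On compact subsets of the open orthant with null boundary we also find the exact worst-case constant.

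*Keywords:* Monotonic analysis, ICR functions, Abstract convexity, Supremal generators, Covering density

*2020 Mathematics Subject Classification:* 26B25, 26A48, 41A25, 52C17

## 1. Introduction

Abstract convexity describes a class of functions through a small family of elementary functions whose upper envelopes exhaust the class [18]. For increasing co-radiant (ICR) functions on a cone with a general order relation, such a family was found by Dutta, Martínez-Legaz and Rubinov [8, Theorem 3.5]. It consists of the positive multiples of the functions $c_y(x)=\sup\{\lambda\in(0,1]:\lambda y\le x\}$; we call $y$ the node of $c_y$. Related representations were later obtained on ordered topological vector spaces [7] and for set-valued mappings [12]. The proof in [8] uses all the elementary minorants of the function, so it does not tell which of them are needed, or how many give a prescribed accuracy.

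Upper bounds come from placing the nodes on a grid or a metric net; see [1] for Lipschitz functions and [20, Lemma 22] for increasing additively homogeneous ones. In dimension $n$ this gives $O(\varepsilon^{-n})$ terms for accuracy $\varepsilon$. For the related problem of approximating Pareto fronts in the plane, the optimal order is given in [4]. The closest exact formula we know is due to Gaubert, McEneaney and Qu [9], who adapted Gruber's work on convex bodies [10] to the approximation of semiconvex functions of class $C^2$ by maxima of quadratics. Such formulas rest on covering numbers. For a fixed norm, their asymptotics were found by Kolmogorov and Tikhomirov [15] and extended to general compact sets by Anderson, Reznikov, Vlasiuk and White [3]. Covering numbers of continuous Finsler metrics are studied in [5].

Here we give an asymptotically exact form of the representation theorem of [8], with the same assumptions on the order. Our main result, Theorem 4.8, applies to every finite positive ICR function on a compact set with a one-to-one Lipschitz parametrization. It gives the asymptotically least number of nodes in that set, and their limit distribution. The covering problem behind it differs from those above: its balls are nonsymmetric, their infinitesimal shape varies only measurably, and they need not shrink to points. One node may therefore serve distant parts of the set, and the answer is an integral over certain *essential* points only.

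On a compact subset $\Omega$ of the open orthant, with the usual order, the least number of terms turns out to be
$$\left(n!\,\vartheta_n\int_\Omega a_0a_1\cdots a_n\,\frac{dx}{x_1\cdots x_n}+o(1)\right)\varepsilon^{-n}.$$
Here $a_1,\dots,a_n$ are the partial elasticities of the function, $a_0=1-a_1-\dots-a_n$, and $\vartheta_n$ is the translative covering density of a simplex.

Section 2 introduces the loss caused by using a node, and Section 3 identifies the sets of nodes that give exact representations. The main theorem is proved in Section 4. In Section 5 we remove the restriction on the nodes for orders induced by convex cones in $\mathbb R^n$. Section 6 treats the orthant, including the worst case over all functions.

We adopt the conventions $\sup\emptyset=0$ for sets of nonnegative numbers, $0\cdot(+\infty)=0$ and $-\log0=+\infty$. The Euclidean norm is $\|\cdot\|$, the Lebesgue measure of $A$ is $|A|$, and its cardinality is $\#A$. Limits in $\varepsilon$ are taken as $\varepsilon\downarrow0$.

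## 2. Preliminaries: the loss function and its properties

Let $C$ be a cone in a real vector space and $\le$ a partial order on $C$. We impose throughout the conditions of [8].

**Assumption 2.1.** For $x,y\in C$:

1) $x\le y$ implies $\lambda x\le\lambda y$ for all $\lambda>0$;
2) $\lambda x\le x$ for $0<\lambda\le1$;
3) if $\lambda_ky\le x$ and $\lambda_k\to1$, then $y\le x$;
4) if $0\in C$, then $0\le x$.

A function $f:C\to[0,+\infty]$ is ICR if it is increasing and $f(\lambda x)\ge\lambda f(x)$ for $0<\lambda\le1$. Put
$$c(x,y)=c_y(x):=\sup\{\lambda\in(0,1]:\lambda y\le x\}.$$
By [8, Proposition 3.1 and Theorem 3.3], each $c_y$ is ICR, $c(x,y)=1$ if and only if $y\le x$, and $f$ is ICR if and only if
$$f(x)\ge c(x,y)f(y)\qquad(x,y\in C).\tag{1}$$
Taking $f=c_z$ gives
$$c(x,z)\ge c(x,y)c(y,z).\tag{2}$$
Hence
$$\sigma(x,y):=-\log\big(c(x,y)c(y,x)\big)$$
is a metric on $C$, with the value $+\infty$ allowed. For orders induced by convex cones it is within a factor $2$ of Thompson's metric [19].

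Let $\Omega\subseteq C$ be a nonempty set on which $\sigma$ is finite. By (1), the restriction to $\Omega$ of an ICR function $f$ is identically $0$, identically $+\infty$, or finite and positive. In the last case we define the *loss* at $x$ of the node $y$ by
$$\delta(x,y):=\log\frac{f(x)}{f(y)c(x,y)}\qquad(x,y\in\Omega).$$

**Proposition 2.2.** *For $x,y,z\in\Omega$ one has*
$$\delta(x,y)\ge0,\qquad \delta(x,z)\le\delta(x,y)+\delta(y,z),\qquad\delta(x,y)+\delta(y,x)=\sigma(x,y).$$
*In particular, $\delta\le\sigma$, and $\delta$ is $1$-Lipschitz for $\sigma$ in each variable.*

**Proof.** The two inequalities are (1) and (2), and the equality follows from the definitions. The last assertion follows from these three relations. □

**Definition 2.3.** A finite set $S\subseteq C\times\mathbb R_{++}$ is an *$\varepsilon$-representation* of $f$ on $\Omega$ if
$$e^{-\varepsilon}f(x)\le\max_{(y,\alpha)\in S}\alpha c_y(x)\le f(x)\qquad(x\in\Omega).$$
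The least cardinality of such a set is denoted by $N^*(f,\Omega,\varepsilon)$. The least cardinality when all nodes $y$ are required to lie in $\Omega$ is $N(f,\Omega,\varepsilon)$.

Call a finite set $Y\subseteq\Omega$ an *$\varepsilon$-net* for $A\subseteq\Omega$ if for each $x\in A$ there is $y\in Y$ with $\delta(x,y)\le\varepsilon$. For $y\in\Omega$, (1) shows that $\alpha c_y\le f$ on $\Omega$ if and only if $\alpha\le f(y)$. Thus the nodes of an $\varepsilon$-representation, if they lie in $\Omega$, form an $\varepsilon$-net for $\Omega$, and $N(f,\Omega,\varepsilon)$ is the least cardinality of such a net.

## 3. Exact representations and essential points

The first observation is elementary. Its case $Y=C$ is the representation of [8, Theorem 3.5].

**Proposition 3.1.** *Let $Y\subseteq C$. Every ICR function $f$ satisfies $f=\sup_{y\in Y}f(y)c_y$ if and only if $Y$ is dense in $(C,\sigma)$.*

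**Proof.** By (1), $f(x)\ge f(y)c(x,y)\ge e^{-\sigma(x,y)}f(x)$, so density is sufficient. Conversely, the representation of $f=c_x$, evaluated at $x$, reads $1=\sup_{y\in Y}e^{-\sigma(x,y)}$. □

A single function may need far fewer nodes.

**Definition 3.2.** A point $x\in\Omega$ is *essential* if $f(y)c(x,y)<f(x)$ for all $y\in\Omega\setminus\{x\}$. The set of essential points is $E=E(f,\Omega)$.

The next proof is the usual argument for minimal points of a closed order on a compact space.

**Theorem 3.3.** *Let $(\Omega,\sigma)$ be a compact metric space with finite distances, and let $f$ be ICR, finite and positive on $\Omega$. Then $E$ is a $G_\delta$ set and*
$$f(x)=\max_{y\in E}f(y)c_y(x)\qquad(x\in\Omega).\tag{3}$$
*A set $Y\subseteq\Omega$ satisfies $f=\sup_{y\in Y}f(y)c_y$ on $\Omega$ if and only if its closure contains $E$.*

**Proof.** Write $y\preceq x$ if $\delta(x,y)=0$. By Proposition 2.2 this is a partial order with closed graph, and $E$ is the set of its minimal elements. The sets $\{y:y\preceq x\}$ are compact, so every chain has a lower bound. By Zorn's lemma every point lies above a minimal one, which is (3).

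The set $\Omega\setminus E$ is the union over $k\in\mathbb N$ of the first projections of the compact sets $\{(x,y):y\preceq x,\ \sigma(x,y)\ge1/k\}$. Thus $E$ is a $G_\delta$ set.

Finally, $Y$ represents $f$ if and only if $\inf_{y\in Y}\delta(x,y)=0$ for every $x$. By compactness, this says that every $x$ lies above a point of the closure of $Y$. By minimality and (3), this holds exactly when the closure contains $E$. □

## 4. The size of approximate representations

In this section $f$ is ICR, finite and positive on $\Omega$, and the following holds for some $n\ge1$.

**Assumption 4.1.** The set $\Omega$ is identified, through a bijection, with a compact subset of $\mathbb R^n$, in such a way that $\sigma(x,y)\le L\|x-y\|$ on $\Omega$ for some $L>0$.

Differences, norms and measures refer to this copy of $\mathbb R^n$; the cone $C$ may have infinite dimension. By compactness, $\sigma$ induces the Euclidean topology on $\Omega$, so Theorem 3.3 applies.

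We first differentiate the loss. The next lemma is a nonsymmetric form of Kirchheim's theorem on metric differentials [14]. The proof through countably many distance functions follows the idea of [2].

**Lemma 4.2.** *The function $\delta$ extends to $\mathbb R^n\times\mathbb R^n$ so that the triangle inequality and $0\le\delta(x,y)\le L\|x-y\|$ hold. There are sublinear functions $0\le q_x\le L\|\cdot\|$, measurable in $x$, such that for almost every $x$*
$$\delta(x,y)=q_x(x-y)+o(\|x-y\|)\qquad(y\to x).\tag{4}$$
*For almost every $x\in\Omega$, $q_x$ is determined by (4) with $y$ restricted to $\Omega$.*

**Proof.** Let $(z_j)_{j\ge1}$ be dense in $\Omega$. Extend each $\delta(\cdot,z_j)$ to an $L$-Lipschitz function $g_j$ on $\mathbb R^n$, and let $g_0=0$. On $\Omega\times\Omega$,
$$\delta(x,y)=\sup_{j\ge0}\big(g_j(x)-g_j(y)\big).$$
Indeed, the triangle inequality gives $\ge$, and taking $z_j$ close to $y$ gives $\le$. This formula defines the extension.

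By Rademacher's theorem, all the $g_j$ are differentiable on a Borel set $R$ of full measure. Put $q_x(h):=\sup_j\langle\nabla g_j(x),h\rangle$ for $x\in R$, and $q_x:=0$ otherwise. Fix a unit vector $h$. For $x\in R$,
$$\liminf_{t\downarrow0}\delta(x,x-th)/t\ge q_x(h).$$
Almost every line parallel to $h$ has almost all its points in $R$. On such a line, integrating the derivative of each $g_j$ gives
$$\delta(x,x-th)\le\int_0^tq_{x-sh}(h)\,ds.$$
By Lebesgue's differentiation theorem and Fubini's theorem, $\delta(x,x-th)/t\to q_x(h)$ for almost every $x$. Apply this to a countable dense set of unit vectors. The quotients are $L$-Lipschitz in $h$, so the convergence is uniform on the unit sphere, which is (4).

At a density point $x$ of $\Omega$ one has
$$\operatorname{dist}(y,\Omega)=o(\|x-y\|)\qquad(y\to x),\tag{5}$$
and this gives the last assertion. □

Let $M(A,B)$ be the least number of translates of a convex body $B$ that cover $A$. We use the following classical facts about the translative covering density $\vartheta(B)$; see [17]. For every cube $Q$,
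$$\lim\varepsilon^nM(Q,\varepsilon B)=\frac{\vartheta(B)}{|B|}\,|Q|.\tag{6}$$
The number $\vartheta(B)\ge1$ is affinely invariant and bounded in terms of $n$ alone. For $n\ge3$ it is at most $n\log n+n\log\log n+5n$. Its value $\vartheta_n$ for a simplex satisfies $\vartheta_1=1$ and, by [11], $\vartheta_2=3/2$.

A nonnegative sublinear function $q$ is *definite* if it vanishes only at $0$. In that case $B_q:=\{h:q(h)\le1\}$ is a convex body. Define
$$\theta(q):=\begin{cases}\vartheta(B_q)/|B_q|&\text{if $q$ is definite,}\\0&\text{otherwise.}\end{cases}$$
Sublinear functions are given the topology of uniform convergence on the unit sphere.

**Lemma 4.3.** *The function $\theta$ is increasing and continuous, and $\theta(tq)=t^n\theta(q)$ for $t>0$.*

**Proof.** Monotonicity and homogeneity follow from (6). They give continuity at a definite $q$, because for $0<s<1$ all functions near $q$ lie between $(1-s)q$ and $(1+s)q$.

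If $q$ is not definite, the open convex set $\{q<1\}$ is unbounded and so has infinite measure. Hence $|B_{q+s\|\cdot\|}|\to\infty$ as $s\downarrow0$. Since $\vartheta$ is bounded, $\theta(q+s\|\cdot\|)\to0$, and monotonicity gives continuity at $q$. □

The next two lemmas allow us to neglect sets of small measure. For symmetric bodies, this stability argument and Lemma 4.5 are in [3].

**Lemma 4.4.** *Let $F\subseteq A\subseteq\mathbb R^n$ be compact. There are finite sets $P_r\subseteq A$, $r>0$, such that each point of $A$ is within distance $r$ of $F\cup P_r$ and*
$$\limsup_{r\downarrow0}r^n\#P_r\le\gamma\,|A\setminus F|,$$
*where $\gamma$ depends only on $n$.*

**Proof.** Take a maximal subset of $\{x\in A:\operatorname{dist}(x,F)>r\}$ with mutual distances greater than $r$. The balls of radius $r/2$ about its points are disjoint, miss $F$, and lie in the closed $r/2$-neighbourhood of $A$. The measure of this neighbourhood tends to $|A|$. □

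**Lemma 4.5.** *If $q$ is definite and $F\subseteq\mathbb R^n$ is compact, then $\lim\varepsilon^nM(F,\varepsilon B_q)=\theta(q)|F|$.*

**Proof.** Choose $\ell$ with $q\le\ell\|\cdot\|$, and let $\tau,\eta>0$. There is a finite union $T$ of disjoint closed cubes with $|T\triangle F|<\tau$. For small $\varepsilon$ no translate of $\varepsilon B_q$ meets two of the cubes, so the assertion holds for $T$ by (6).

Let $A$ be either $F$ or $T$. With the sets $P_r$ given by Lemma 4.4 for $F\cap T\subseteq A$,
$$M\big(A,(1+\ell\eta)\varepsilon B_q\big)\le M(F\cap T,\varepsilon B_q)+\#P_{\eta\varepsilon}.$$
The two choices of $A$ yield
$$\limsup\varepsilon^nM(F,\varepsilon B_q)\le(1+\ell\eta)^n\big(\theta(q)|T|+\gamma\eta^{-n}\tau\big),$$
$$\theta(q)|T|\le(1+\ell\eta)^n\big(\liminf\varepsilon^nM(F,\varepsilon B_q)+\gamma\eta^{-n}\tau\big).$$
Let $\tau\to0$ and then $\eta\to0$. □

Call a compact set $F\subseteq\Omega$ *regular* if $x\mapsto q_x$ is continuous on $F$ and (4) and (5) hold uniformly for $x\in F$. By the theorems of Lusin and Egorov, every measurable subset of $\Omega$ contains regular sets whose complements in it have arbitrarily small measure. Define a finite measure by
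$$\mu(A):=\int_{A\cap E}\theta(q_x)\,dx.$$

**Proposition 4.6.** *One has $\limsup\varepsilon^nN(f,\Omega,\varepsilon)\le\mu(\Omega)$.*

**Proof.** For compact $A\subseteq\Omega$, let $N_\varepsilon(A)$ be the least cardinality of an $\varepsilon$-net for $A$, and put $\overline N(A):=\limsup\varepsilon^nN_\varepsilon(A)$. Let $F\subseteq A$ be compact. Adding the set $P_{\eta\varepsilon}$ of Lemma 4.4 to an $\varepsilon$-net for $F$ gives a $(1+L\eta)\varepsilon$-net for $A$. Therefore
$$\overline N(A)\le(1+L\eta)^n\big(\overline N(F)+\gamma\eta^{-n}|A\setminus F|\big)\qquad(\eta>0).\tag{7}$$

We first show that for every compact $G\subseteq\Omega$,
$$\overline N(G)\le\int_G\theta(q_x)\,dx.\tag{8}$$
Let $F\subseteq G$ be regular and $s>0$. A fine cubical grid divides $F$ into finitely many nonempty compact sets $F_i$, overlapping in null sets, such that $|q_x-q_{x'}|\le s\|\cdot\|$ for $x,x'\in F_i$. Choose $x_i\in F_i$ and put $p_i:=q_{x_i}+2s\|\cdot\|$.

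Cover $F_i$ by the least number of translates $y+\varepsilon B_{p_i}$, and replace each $y$ by a nearest point $y'\in\Omega$. If $x\in F_i$ lies in $y+\varepsilon B_{p_i}$, then $\|x-y\|\le\varepsilon/(2s)$. For all sufficiently small $\varepsilon$, independently of $x$ and $y$, regularity gives
$$\delta(x,y')\le\delta(x,y)+L\operatorname{dist}(y,\Omega)\le q_x(x-y)+s\|x-y\|\le p_i(x-y)\le\varepsilon.$$
The points $y'$ thus form an $\varepsilon$-net for $F$. By Lemmas 4.5 and 4.3,
$$\overline N(F)\le\sum_i\theta(p_i)|F_i|\le\int_G\theta(q_x+3s\|\cdot\|)\,dx.$$
Letting $s\to0$ gives $\overline N(F)\le\int_G\theta(q_x)\,dx$, by bounded convergence. Now (8) follows from (7) with $A=G$, on letting $|G\setminus F|\to0$ and then $\eta\to0$.

It remains to discard the inessential points. We cannot take $G=E$, since $E$ need not be closed, and passing to its closure might increase the integral. Consider instead the Borel set
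$$\{(x,y)\in\Omega\times E:\delta(x,y)=0\}.$$
By Theorem 3.3, all its sections over $\Omega$ are nonempty. The Jankov–von Neumann theorem states that such a set admits a universally measurable selection [13, Theorems 18.1 and 21.10]. So there is a Lebesgue measurable map $\varphi:\Omega\to E$ with $\delta(x,\varphi(x))=0$.

By Lusin's theorem, $\varphi$ is continuous on compact sets $F\subseteq\Omega$ with $|\Omega\setminus F|$ arbitrarily small. For such an $F$, the set $G:=\varphi(F)$ is a compact subset of $E$. Since $\delta(x,y)\le\delta(\varphi(x),y)$, every $\varepsilon$-net for $G$ is one for $F$. By (8),
$$\overline N(F)\le\overline N(G)\le\mu(\Omega).$$
Apply (7) with $A=\Omega$, and let $|\Omega\setminus F|\to0$ and then $\eta\to0$. □

**Proposition 4.7.** *Let $A\subseteq\Omega$ be compact, and let $Y_\varepsilon\subseteq\Omega$ be an $\varepsilon$-net for $A$ for all small $\varepsilon$. Then for every open $U\subseteq\mathbb R^n$,*
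$$\liminf\varepsilon^n\#(Y_\varepsilon\cap U)\ge\mu(A\cap U).$$

**Proof.** Let $W_k$ be the set of $x\in\Omega$ such that
$$q_x\ge\|\cdot\|/k\quad\text{and}\quad\delta(x,y)\ge\|x-y\|/k\ \text{ for all }y\in\Omega.$$
These are increasing measurable subsets of $E$. Suppose that $x\in E$, that (4) holds at $x$, and that $q_x$ is definite. Then $\delta(x,y)/\|x-y\|$ is bounded away from $0$ for $y$ near $x$, by (4). It is also bounded away from $0$ on the rest of $\Omega$, by compactness and because $x$ is essential. So $x$ belongs to some $W_k$, and $\mu$ is concentrated on $\bigcup_kW_k$. It therefore suffices to bound the lower limit from below by $\mu(F)$ for each regular $F\subseteq A\cap U\cap W_k$.

Fix $s\in(0,1)$. Choose finitely many disjoint nonempty compact sets $F_i\subseteq F$, with $\sum_i\mu(F_i)\ge\mu(F)-s$, so small that $(1-s)q_{x'}\le q_x$ for $x,x'\in F_i$. Choose $x_i\in F_i$, and let $Y_{\varepsilon,i}$ consist of those $y\in Y_\varepsilon$ with $\delta(x,y)\le\varepsilon$ for some $x\in F_i$.

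Every such pair satisfies $\|x-y\|\le k\varepsilon$. Hence, for small $\varepsilon$, the sets $Y_{\varepsilon,i}$ are disjoint and lie in $U$, and regularity gives
$$\varepsilon\ge\delta(x,y)\ge(1-s)q_x(x-y)\ge(1-s)^2q_{x_i}(x-y).$$
The translates of $(1-s)^{-2}\varepsilon B_{q_{x_i}}$ by the points of $Y_{\varepsilon,i}$ thus cover $F_i$. By Lemmas 4.5 and 4.3,
$$\liminf\varepsilon^n\#(Y_\varepsilon\cap U)\ge(1-s)^{2n}\sum_i\theta(q_{x_i})|F_i|\ge(1-s)^{3n}\big(\mu(F)-s\big).$$
Let $s\to0$. □

We can now state the main result.

**Theorem 4.8.** *Let the order on $C$ satisfy Assumption 2.1, let $\Omega\subseteq C$ satisfy Assumption 4.1, and let $f$ be an ICR function that is finite and positive on $\Omega$. Then*
$$\lim_{\varepsilon\downarrow0}\varepsilon^nN(f,\Omega,\varepsilon)=\int_{E(f,\Omega)}\theta(q_x)\,dx.\tag{9}$$
*If $Y_\varepsilon\subseteq\Omega$ are the sets of nodes of $\varepsilon$-representations and $\varepsilon^n\#Y_\varepsilon$ tends to this limit, then the measures giving mass $\varepsilon^n$ to each point of $Y_\varepsilon$ converge weakly to $\mu$.*

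**Proof.** Formula (9) follows from Propositions 4.6 and 4.7, with $A=\Omega$ and $U=\mathbb R^n$. The total masses of the measures in the statement tend to $\mu(\Omega)$. By Proposition 4.7, the lower limit of their masses on an open set $U$ is at least $\mu(U)$. These two properties characterize weak convergence. □

**Example 4.9.** The set $E$ in (9) cannot be replaced by $\Omega$. On $C=\mathbb R^2_{++}$ use the coordinates $r=\log x_1$ and $t=\log(x_2/x_1)$. For $x,y\in C$ write $\rho=r(x)-r(y)$ and $\tau=t(x)-t(y)$, and define
$$y\le x\iff\rho\ge m(\tau),\qquad m(\tau):=\operatorname{dist}(\tau,\{0,1,2,\dots\}).$$
The function $m$ is subadditive, and $m(\tau)=m(-\tau)=0$ exactly when $\tau=0$. So this is a partial order, and it satisfies Assumption 2.1. One has $-\log c(x,y)=\max\{0,m(\tau)-\rho\}$. Hence the rectangle $\Omega=[0,1]\times[0,T]$ in these coordinates satisfies Assumption 4.1.

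For the ICR function $f(x)=\sqrt{x_1}$,
$$\delta(x,y)=\max\{\rho/2,\ m(\tau)-\rho/2\}.$$
Thus $B_{q_x}$ is the triangle with vertices $(-2,0)$ and $(2,\pm2)$, and $\theta(q_x)=3/16$. For $T\ge1$ we have $E=[0,1]\times[0,1)$. The limit in (9) is therefore $3/16$, however large $T$ is.

The Lipschitz condition cannot be weakened to continuity either. With $m(\tau)=|\tau|^{1/2}$, the set $\{x:\delta(x,y)\le\varepsilon\}$ has area at most $32\varepsilon^3$, so $\varepsilon^2N(f,\Omega,\varepsilon)\to\infty$.

**Remark 4.10.** In the infimal representation of [8, Theorem 4.5], the elementary majorant with node $y$ is $f(y)/c(y,\cdot)$, and its logarithmic error at $x$ is $\delta(y,x)$. The transposed loss also satisfies Proposition 2.2, which is all we have used about $\delta$. So Theorems 3.3 and 4.8 carry over to infimal representations, with $E$ and $q_x$ defined from the transposed loss.

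## 5. Orders induced by convex cones

Let $K\subseteq\mathbb R^n$ be a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual cone. Let $C$ be $K$ or $\operatorname{int}K$, with $y\le x$ if and only if $x-y\in K$. Assumption 2.1 holds. For $x\in\operatorname{int}K$, the set
$$D_x:=\{p\in K^*:\langle p,x\rangle\le1\}$$
is a convex body whose elements have norm at most $1/\operatorname{dist}(x,\partial K)$. By the bipolar theorem, for $y\in C$,
$$\frac1{c(x,y)}=\min\{\lambda\ge1:y\le\lambda x\}=1+\max_{p\in D_x}\langle p,y-x\rangle.\tag{10}$$
Consequently every compact $\Omega\subseteq\operatorname{int}K$ satisfies Assumption 4.1 with the identity map. If $f$ is ICR, finite and positive on $\operatorname{int}K$, then $|\log f(x)-\log f(y)|\le\sigma(x,y)$ by (1). So $\log f$ is locally Lipschitz there, and differentiable almost everywhere.

On $\operatorname{int}K$, the function $-\log c(x,y)$ is the Funk distance from $y$ to $x$. The next lemma is the known fact that segments are geodesics for this distance; see [16].

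**Lemma 5.1.** *If $x\in\operatorname{int}K$, $y\in C$, and $z$ lies on the segment joining them, then $c(x,y)=c(x,z)c(z,y)$.*

**Proof.** Let $z=(1-t)x+ty$, $\lambda=c(x,y)>0$ and $\beta=(1-t)\lambda+t\in[\lambda,1]$. From $\lambda y\le x$ we get $\beta y\le z\le(\beta/\lambda)x$. Hence $c(z,y)\ge\beta$ and $c(x,z)\ge\lambda/\beta$. The opposite inequality for the product is (2). □

**Theorem 5.2.** *Let $\Omega\subseteq\operatorname{int}K$ be nonempty and compact, and let $f$ be ICR on $C$, finite and positive on $\operatorname{int}K$. Let $V$ be the set of $x\in\Omega$ at which $f$ is differentiable and $\nabla\log f(x)\in\operatorname{int}D_x$. For $x\in V$, let $B_x$ be the polar body of $\nabla\log f(x)-D_x$. Then*
$$\lim\varepsilon^nN^*(f,\Omega,\varepsilon)=\lim\varepsilon^nN(f,\Omega,\varepsilon)=\int_V\frac{\vartheta(B_x)}{|B_x|}\,dx.$$

**Proof.** The function
$$\hat f(y):=\inf_{x\in\Omega}\frac{f(x)}{c(x,y)}$$
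is finite and positive on $C$. By (1) and (2), it is ICR and agrees with $f$ on $\Omega$. Two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree. So replacing $f$ by $\hat f$ changes none of the three quantities, and we may assume $f=\hat f$. Then, for every $y\in C$,
$$\alpha c_y\le f\text{ on }\Omega\implies\alpha\le f(y).\tag{11}$$

We use the defining formula of $\delta(x,y)$ for all $x\in\operatorname{int}K$ and $y\in C$. By Lemma 5.1 and (1),
$$\delta(x,z)\le\delta(x,y)\quad\text{for $z$ on the segment joining $x$ and $y$.}\tag{12}$$
At a point of differentiability of $f$, (10) gives the expansion (4) with
$$q_x(h)=\max_{p\in D_x}\langle\nabla\log f(x)-p,\,h\rangle.\tag{13}$$
For $x\in\Omega$, this function is definite exactly when $x\in V$, and then $B_{q_x}=B_x$.

If $x\in V$, then $\delta(x,z)>0$ for all $z\ne x$ near $x$. By (12), $\delta(x,y)>0$ for all $y\in C\setminus\{x\}$. Hence $V\subseteq E(f,\Omega')$ for every compact $\Omega'$ with $\Omega\subseteq\Omega'\subseteq\operatorname{int}K$. Theorem 4.8 now gives the formula for $N$. Since $N^*\le N$, only the lower bound for $N^*$ remains.

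Let $\Omega'\subseteq\operatorname{int}K$ be a compact neighbourhood of $\Omega$, and let $A\subseteq V$ be nonempty and compact. The minimum $\varepsilon_0$ of $\delta$ on $A\times\partial\Omega'$ is positive. Let $S$ be an $\varepsilon$-representation on $\Omega$, with $\varepsilon<\varepsilon_0$. By (11), for each $x\in A$ some node $y$ of $S$ satisfies $\delta(x,y)\le\varepsilon$. By (12), the segment from $x$ to $y$ misses $\partial\Omega'$, so $y\in\Omega'$.

The nodes of $S$ in $\Omega'$ therefore form an $\varepsilon$-net for $A$. Proposition 4.7, applied in $\Omega'$, gives
$$\liminf\varepsilon^nN^*(f,\Omega,\varepsilon)\ge\int_A\theta(q_x)\,dx.$$
Take the supremum over $A$. □

## 6. ICR functions on the orthant

Let $K=\mathbb R^n_+$. On $\mathbb R^n_{++}$ one has $c(x,y)=\min\{1,x_1/y_1,\dots,x_n/y_n\}$. Let $\mathcal F$ be the class of ICR functions that are finite and positive on $\mathbb R^n_{++}$, and put $d\nu=dx/(x_1\cdots x_n)$. For $f\in\mathcal F$ define, almost everywhere,
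$$a_i:=\frac{x_i}{f}\,\frac{\partial f}{\partial x_i}\quad(1\le i\le n),\qquad a_0:=1-\sum_{i=1}^na_i.$$
These numbers are nonnegative because $f$ is ICR.

**Corollary 6.1.** *For every $f\in\mathcal F$ and every nonempty compact $\Omega\subseteq\mathbb R^n_{++}$,*
$$\lim\varepsilon^nN^*(f,\Omega,\varepsilon)=n!\,\vartheta_n\int_\Omega a_0a_1\cdots a_n\,d\nu\le\frac{n!\,\vartheta_n}{(n+1)^{n+1}}\,\nu(\Omega).\tag{14}$$
*If $\Omega$ is the closure of a connected open set, the bound is attained if and only if $f$ is a constant multiple of $(x_1\cdots x_n)^{1/(n+1)}$ on $\Omega$.*

**Proof.** The set $V$ of Theorem 5.2 consists of the points of differentiability at which $a_0,\dots,a_n$ are all positive. In the coordinates $k_i=h_i/x_i$, (13) becomes
$$\sum_{i=1}^na_ik_i+\max\{0,-k_1,\dots,-k_n\}.$$
For $x\in V$, the set where this is at most $1$ is the simplex with vertices $-(1,\dots,1)/a_0$ and $e_i/a_i$, where the $e_i$ are the unit coordinate vectors. Dividing it into $n+1$ simplices with a common vertex at $0$, we find that its volume is
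$$\frac1{n!}\sum_{i=0}^n\prod_{j\ne i}\frac1{a_j}=\frac1{n!\,a_0\cdots a_n}.$$
Thus $|B_x|=x_1\cdots x_n/(n!\,a_0\cdots a_n)$, and Theorem 5.2 gives the limit.

The bound is the arithmetic–geometric mean inequality. Equality means that every $a_i$ equals $1/(n+1)$ almost everywhere on $\Omega$. Equivalently, the locally Lipschitz function $\log f-\frac1{n+1}\sum_i\log x_i$ has zero gradient almost everywhere on $\Omega$. If $\Omega$ is the closure of a connected open set, this holds exactly when that function is constant on $\Omega$. □

When the function may depend on the accuracy, a different constant appears. The proof uses the root lattice $A_n$ and the usual way of rounding to it [6].

**Theorem 6.2.** *Let $\Omega\subseteq\mathbb R^n_{++}$ be nonempty and compact, with $|\partial\Omega|=0$. Then*
$$\lim\ \varepsilon^n\sup_{f\in\mathcal F}N^*(f,\Omega,\varepsilon)=\frac{\nu(\Omega)}{n+1}.\tag{15}$$

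**Proof.** Let $Z:=\{(z_0,\dots,z_n)\in\mathbb Z^{n+1}:\sum_iz_i=0\}$, and put $\pi(v):=(v_1-v_0,\dots,v_n-v_0)$ for $v\in\mathbb R^{n+1}$. The map $\pi$ sends $Z$ bijectively onto the lattice of integer vectors whose coordinate sum is divisible by $n+1$. This lattice has determinant $n+1$. Given $\rho>0$ and $b\in\mathbb R^n$, put $y_v:=\exp(b+\rho\pi(v))$, coordinatewise. Then
$$\log c(y_w,y_z)=\rho(z_0-w_0)+\rho\min_{0\le i\le n}(w_i-z_i),\tag{16}$$
and hence
$$\sigma(y_w,y_z)=\rho\Big(\max_i(w_i-z_i)-\min_i(w_i-z_i)\Big).$$

For the upper bound take $\rho=\varepsilon$ and $b=0$. Every point of $\mathbb R^n_{++}$ is $y_v$ for some $v$ with $\sum_iv_i=0$. The fractional parts of the $v_i$ add up to an integer $m\le n$. Put $z_i=\lfloor v_i\rfloor+1$ for $m$ indices with the largest fractional parts, and $z_i=\lfloor v_i\rfloor$ for the others. Then $z\in Z$, and the numbers $v_i-z_i$ lie in an interval of length $1$. So $\sigma(y_v,y_z)\le\varepsilon$.

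Since $\delta\le\sigma$, the pairs $(y_z,f(y_z))$ with $y_z$ within $\sigma$-distance $\varepsilon$ of $\Omega$ form an $\varepsilon$-representation of any $f\in\mathcal F$. The logarithms of these nodes are points of $\varepsilon\pi(Z)$ in an $O(\varepsilon)$-neighbourhood of the compact set $\log\Omega$. Their number is therefore at most $(\nu(\Omega)+o(1))/((n+1)\varepsilon^n)$.

For the lower bound we may assume $\nu(\Omega)>0$. Put
$$\Omega_\varepsilon:=\{x\in\Omega:\sigma(x,x')>\varepsilon\text{ for all }x'\in\partial\Omega\}.$$
Since $|\partial\Omega|=0$, we have $\nu(\Omega_\varepsilon)\to\nu(\Omega)$. Take $\rho=\varepsilon+\varepsilon^2$. By averaging over translations, there is $b$ such that the finite set $T:=\{z\in Z:y_z\in\Omega_\varepsilon\}$ satisfies
$$\#T\ge\frac{\nu(\Omega_\varepsilon)}{(n+1)\rho^n}.$$
For small $\varepsilon$ this set is nonempty. Define $f_z:=e^{-\rho z_0}c_{y_z}$ and $f:=\max_{z\in T}f_z\in\mathcal F$. Distinct $w,z\in T$ satisfy $\min_i(w_i-z_i)\le-1$, so (16) gives
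$$f(y_w)=e^{-\rho w_0},\qquad f_z(y_w)\le e^{-\rho}f(y_w)\quad(z\ne w).\tag{17}$$

Let $g=\alpha c_y$ satisfy $g\le f$ on $\Omega$ and $g(y_w)\ge e^{-\varepsilon}f(y_w)$ for some $w\in T$. We show that $y$ determines $w$. Let $x\in\Omega$ lie on the segment from $y_w$ to $y$, and let $z\in T$ be any index with $f(x)=f_z(x)$. By (1) and Lemma 5.1,
$$f_z(y_w)\ge c(y_w,x)f(x)\ge c(y_w,x)g(x)=g(y_w)\ge e^{-\varepsilon}f(y_w).\tag{18}$$
As $\rho>\varepsilon$, (17) forces $z=w$. Thus $f(x)=f(y_w)c(x,y_w)$, and (18) gives $\sigma(x,y_w)\le\varepsilon$. In particular $x\notin\partial\Omega$.

The segment therefore never meets $\partial\Omega$, so $y\in\Omega$. Taking $x=y$, we see that $w$ is the only index with $f(y)=f_w(y)$. Hence an $\varepsilon$-representation of $f$ needs a different node for each $w\in T$, and $N^*(f,\Omega,\varepsilon)\ge\#T$. Since $\rho/\varepsilon\to1$, this proves (15). □

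**Remark 6.3.** If $\nu(\Omega)>0$, the ratio of the worst-case constant in (15) to the largest constant for a fixed function in (14) is
$$\frac{(n+1)^n}{n!\,\vartheta_n}.$$
It equals $2$ for $n=1$ and $3$ for $n=2$. By Stirling's formula and the bounds on covering densities recalled in Section 4, it is $e^{n+O(\log n)}$ as $n\to\infty$.

## References

[1] M. Akian, S. Gaubert, A. Lakhoua: The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis, SIAM J. Control Optim. 47 (2008) 817–848.

[2] L. Ambrosio, B. Kirchheim: Rectifiable sets in metric and Banach spaces, Math. Ann. 318 (2000) 527–555.

[3] A. Anderson, A. Reznikov, O. Vlasiuk, E. White: Polarization and covering on sets of low smoothness, Adv. Math. 410 (2022); arXiv:2106.11956.

[4] K. Bringmann, T. Friedrich: The maximum hypervolume set yields near-optimal approximation, in: Proc. Genetic and Evolutionary Computation Conference, ACM (2010).

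[5] K. Cieliebak, M. Cieliebak: Covering numbers of metric spaces, arXiv:2611.15599 (2026).

[6] J. H. Conway, N. J. A. Sloane: Sphere Packings, Lattices and Groups, 3rd ed., Springer, New York (1999).

[7] A. R. Doagooei, H. Mohebi: Monotonic analysis over ordered topological vector spaces: IV, J. Global Optim. 45 (2009) 355–369.

[8] J. Dutta, J. E. Martínez-Legaz, A. M. Rubinov: Monotonic analysis over cones: III, J. Convex Analysis 15 (2008) 561–579.

[9] S. Gaubert, W. McEneaney, Z. Qu: Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms, in: Proc. 50th IEEE Conference on Decision and Control and European Control Conference (2011); arXiv:1109.5241.

[10] P. M. Gruber: Asymptotic estimates for best and stepwise approximation of convex bodies I, Forum Math. 5 (1993) 281–297.

[11] J. Januszewski: Covering the plane with translates of a triangle, Discrete Comput. Geom. 43 (2010) 167–178.

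[12] A. Jordán, J. E. Martínez-Legaz: Co-radiant set-valued mappings, J. Convex Analysis 27 (2020) 389–405.

[13] A. S. Kechris: Classical Descriptive Set Theory, Springer, New York (1995).

[14] B. Kirchheim: Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, Proc. Amer. Math. Soc. 121 (1994) 113–123.

[15] A. N. Kolmogorov, V. M. Tikhomirov: ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14(2) (1959) 3–86.

[16] A. Papadopoulos, M. Troyanov: Weak Finsler structures and the Funk weak metric, Math. Proc. Cambridge Philos. Soc. 147 (2009) 419–437.

[17] C. A. Rogers: Packing and Covering, Cambridge University Press, Cambridge (1964).

[18] A. M. Rubinov: Abstract Convexity and Global Optimization, Kluwer, Dordrecht (2000).

[19] A. C. Thompson: On certain contraction mappings in a partially ordered vector space, Proc. Amer. Math. Soc. 14 (1963) 438–443.

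[20] H. J. van Waarde, B. Scellier, E. T. Nguyen: Target-clamped contrastive learning in nonlinear resistive networks with monotone elements, arXiv:2611.24162 (2026).
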